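# Tight Depth-Width Tradeoffs for Triangle Detection in Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can carry out graph algorithms, and a basic question is how wide they must be to do so. Yehudai et al. (2025) showed that width linear in the number of nodes suffices for counting short closed walks. For 2-cycles, they replaced the number of nodes by the maximum degree $d$. Here we show that this saving does not extend to triangles. A single attention layer with $H$ heads needs width $\tilde\Omega(d^2/H)$, even with arbitrary MLPs before and after it. With causal attention, depth $L$ requires width $\tilde\Omega(d^2/(HL^2))$. We give matching randomized constructions, so in both settings the optimal width on sparse graphs is $\tilde\Theta(d+d^2/(HL^2))$. The lower bounds are unconditional. They exceed the communication complexity of the task by a polynomial factor, because they use the fact that attention scores are inner products.

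## 1 Introduction

The size of a transformer is governed by its depth $L$, its width $m$ and its number of heads $H$. Graph tasks are a convenient setting in which to compare these resources. Yehudai et al. (2025) studied transformers whose tokens are the rows of an $n\times n$ adjacency matrix, and arranged several tasks by the width they require at constant depth.

Two of their results are our starting point. Their Theorem 4.3 computes any fixed power of the adjacency matrix with width $O(n)$, which handles 2-cycles and triangles alike. Their Theorem 4.4 shows that, in graphs of degree $d$, one attention head of width $O(d\log n)$ tells every node whether it lies on a 2-cycle. Large graphs are usually sparse, so we ask:

> *Can the degree replace the number of nodes for patterns larger than a 2-cycle?*

We answer this for triangles, where each node must decide whether two of its out-neighbors are joined by an edge. Communication is no obstacle for this task. A node could announce its neighbors with $O(d\log n)$ bits and add up the replies. Nevertheless, attention needs much more than linear width. For $d\le\sqrt n$ and logarithmic precision, we prove that the optimal width is

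$$
m=\tilde\Theta\Big(d+\frac{d^2}{HL^2}\Big),
$$

where tildes hide factors polylogarithmic in $n$. The lower bound (Section 4) holds for one unmasked layer, which is the setting of their Theorem 4.4, and for causal transformers of every depth. The upper bound (Section 5) holds with or without a mask. It uses random weights and never misses a triangle.

Table 1 lists some points on this tradeoff. Heads reduce the width linearly, while layers reduce it quadratically.

| Task | Heads | Depth | Optimal width |
|---|---|---|---|
| 2-cycles (Yehudai et al., 2025) | $1$ | $1$ | $d$ |
| Triangles | $1$ | $1$ | $d^2$ |
| Triangles | $\sqrt d$ | $1$ | $d^{3/2}$ |
| Triangles | $d$ | $1$ | $d$ |
| Triangles (causal) | $1$ | $d^{1/4}$ | $d^{3/2}$ |
| Triangles (causal) | $1$ | $\sqrt d$ | $d$ |

*Table 1: Optimal width in graphs of degree $d\le\sqrt n$, up to logarithmic factors.*

## 2 Related Works

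**Communication lower bounds.** Lower bounds that allow arbitrary MLPs usually limit the information that passes between tokens (Sanford et al., 2023; Peng et al., 2024). Chen et al. (2024) extend this approach to multi-layer causal transformers. At precision $p$, Yehudai et al. (2025) obtain $mpHL=\Omega(d)$ for 2-cycles. Bechler-Speicher et al. (2026) give $mpHL=\Omega(n)$ for triangle counting, which becomes $\Omega(d)$ at degree $d$. The protocol in the introduction shows that such arguments cannot exceed $O(d\log n)$ for our task.

**Rank and number of heads.** Amsel et al. (2024) give a target for which many low-rank heads cannot replace one full-rank head. Head requirements for a single layer are studied by Hsu (2026), Rajaraman et al. (2026) and van Doornmalen et al. (2026). In retrieval, sign-rank and approximate rank bound the dimension of a score that is thresholded or read approximately (Agarwal et al., 2026; Jayaram et al., 2026). In our setting, an MLP can decode the low-order bits of many scores and combine them with the value vectors.

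**Algorithms and techniques.** Parallel triangle counting by enumerating paths of length two uses total memory about $nd^2$ (Biswas et al., 2022), which corresponds to width $d^2$. Our constructions use Bloom filters (Bloom, 1970). Our lower bound adds independent copies of a source inside a bilinear phase, an idea from Bourgain's two-source extractor (Bourgain, 2005; Rao, 2007). Sparse product distributions for disjointness go back to Babai et al. (1986).

## 3 Problem setting and notations

### 3.1 Transformers

We use the model of Yehudai et al. (2025). As in the proof of their Theorem 4.4, an input MLP compresses each row, and there is one constant dummy token, which we place at position $0$.

For an integer precision $p\ge\log_2 n$, let $\mathbb G$ be the set of multiples of $2^{-p}$ in $[-2^p,2^p]$. The input MLP maps row $i$ and its position to an embedding $e_i^{(1)}\in\mathbb G^m$. Layer $\ell$ has matrices $Q_h,K_h,V_h\in\mathbb G^{m\times m}$ for $h\in[H]$. Omitting the layer index, it computes

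$$
s^h_{ij}=\langle Q_he_i,K_he_j\rangle,\qquad z_i=\sum_{h=1}^H\sum_{j}w^h_{ij}V_he_j .
$$

Here $j$ ranges over the tokens *visible* to $i$. These are all tokens for unmasked attention, and the tokens $j\le i$ for causal attention. The weights $(w^h_{ij})_j$ are the softmax of the scores $(s^h_{ij})_j$, rounded to $\mathbb G$. Sums and products are exact, which takes $O(p+\log(mH))$ bits.

The next embedding is $\mathcal N^{(\ell)}(e_i+z_i,i)$. All MLPs are arbitrary functions into $\mathbb G^m$. The output at node $i$ is the first coordinate of its final embedding.

### 3.2 Graph inputs

Graphs are directed and have no self-loops. A graph has *degree* $d$ if all in-degrees and out-degrees are at most $d$, where $2\le d<n$. Undirected graphs are symmetric directed graphs. Let $S_i$ be the set of out-neighbors of $i$, and put

$$
T_i=\sum_{j\in S_i,\ j\text{ visible to }i}|S_i\cap S_j| .
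$$

Thus $T_i$ counts triangles $i\to j$, $j\to v$, $i\to v$. Visibility is no restriction when attention is unmasked, or when all edges point to earlier nodes.

We allow the parameters of a transformer to be drawn at random, independently of the graph. The following conditions must hold for every graph of degree $d$ and every node $i$.

- The transformer **detects triangles** if it always outputs $1$ when $T_i>0$, and outputs $0$ with probability at least $2/3$ when $T_i=0$.
- It **counts triangles** if it outputs $T_i$ with probability at least $2/3$.

Deterministic transformers that solve these tasks exactly are special cases.

## 4 The limitations of a sub-quadratic embedding dimension

All proofs for this section are in Appendix A.

### 4.1 Necessity of quadratic width for triangle detection

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Suppose that a transformer of width $m$, depth $L$, precision $p$ and $H$ heads per layer detects or counts triangles in graphs of degree $d$. If $L=1$, or if its attention is causal, then*

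$$
m\ \ge\ c\left(\frac dp+\min\Big\{\frac{n}{Lp},\ \frac{d^2}{HL^2p^2}\Big\}\right).
$$

In the hard instance, a table $y$ of $N\approx mLp$ bits is stored in the rows of about $N/d$ nodes. The row of one further node selects about $d$ entries of the table, and its triangles correspond to the selected entries that equal $1$.

This node learns about $y$ in two ways. The value vectors are too short to carry the table. The scores depend on the selection, but there are only about $HLN/d$ of them. When $mHL^2p^2\ll d^2$, they carry far fewer than $d$ bits.

This count does not yet give a proof, since a single well-chosen bit would reveal the answer. We must show that inner products cannot supply that bit.

**Remark 4.2.** For causal attention, the theorem holds already for undirected graphs. It also holds for graphs in which all edges point to earlier nodes. The proof uses no property of softmax except that the rounded weights lie in $[0,1]$ and are determined by the scores.

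### 4.2 A correlation bound for attention scores

Write $\chi(u)=e^{2\pi\sqrt{-1}\,u}$. In the next lemma, $q$ represents the queries, $\kappa$ the keys, $M$ the information in the values, and $\psi$ the MLPs.

**Lemma 4.3.** *Let $k\ge2$ be even, and put $\alpha=1/(16k)$, $\beta=1/32$ and $t=\alpha\beta N$. Let $x,y\in\{0,1\}^N$ have independent coordinates, with means $\alpha$ and $\beta$ respectively. Suppose that:*

- *$M(y)$ takes at most $B$ values;*
- *$q(x,\mu)$ and $\kappa(y)$ are real vectors of the same dimension;*
- *for each value $\mu$ of $M$, the sum $\sum_{r=1}^k(-1)^rq(x_r,\mu)$ takes at most $B$ values as $x_1,\dots,x_k$ range over $\{0,1\}^N$.*

*Then every complex function $\psi$ with $|\psi|\le1$ satisfies*

$$
\Big|\,\mathbb E\big[\psi(x,M(y))\;\chi\big(\langle q(x,M(y)),\kappa(y)\rangle\big)\;(-1)^{\langle x,y\rangle}\big]\Big|\ \le\ B^{2/k}e^{-3t/2}.
$$

One query has room to describe the sparse vector $x$ completely. Hölder's inequality lets us replace it by a signed sum of $k$ independent queries. The sum is barely longer than one query, but it must now describe a dense vector, which it cannot do.

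The constant $3/2$ matters for detection. The vectors $x$ and $y$ are disjoint with probability about $e^{-t}$, so the correlation must be smaller than that.

## 5 The expressive power of heads and depth

The constructions in this section use precision $O(\log n)$, and work with either unmasked or causal attention. On each graph, all outputs are simultaneously correct with probability at least $1-1/n$. The proofs are in Appendix B.

### 5.1 A matching solution for triangle detection

**Theorem 5.1.** *For all $H,L\ge1$, there is a transformer with depth $L$ and $H$ heads per layer that detects triangles in graphs of degree $d$, and has width*

$$
m=O\left(d\log^3n+\min\Big\{\frac nL,\ \frac{d^2\log n}{HL^2}\Big\}\right).
$$

We split the nodes at random into $HL$ groups, one for each head of each layer. A neighborhood has about $s=d/(HL)$ nodes in each group. An inner product of dimension $\tilde O(s^2)$ tests whether two such pieces intersect, and $\tilde O(d)$ shared coordinates restrict attention to neighbors.

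A layer stores the sketches for its own $H$ groups only. The MLP then overwrites them, which is why layers save more width than heads.

**Corollary 5.2.** *At precision $\Theta(\log n)$, with a sufficiently large constant, the optimal width for triangle detection is*

$$
\tilde\Theta\left(d+\min\Big\{\frac nL,\ \frac{d^2}{HL^2}\Big\}\right),
$$

*both for single-layer transformers and for causal transformers of every depth.*

### 5.2 Sub-quadratic solutions to triangle counting

**Theorem 5.3.** *If $HL\le\sqrt d$, the width in Theorem 5.1 also suffices for counting triangles.*

Here the value vectors identify the neighbors, so the MLP can read each neighbor's score separately and round it.

**Remark 5.4.** In standard implementations, each head has dimension $m/H$. Our sketching construction for $L=1$ and $H\le\sqrt d$ has heads of rank $\tilde O(d^2/H^2)$, so it fits this format at width $\tilde O(d^2/H)$. For $d\le\sqrt n$, splitting one head into $\sqrt d$ heads therefore lowers the optimal width from $\tilde\Theta(d^2)$ to $\tilde\Theta(d^{3/2})$.

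## 6 Discussion and Future Work

The linear dependence on the degree found by Yehudai et al. (2025) fails already for a pattern on three nodes. The obstruction is the inner-product form of the scores, and it survives arbitrary MLPs.

Several cases remain open. For unmasked attention, our lower bound covers one layer and directed graphs only. Our constructions are randomized, and deterministic transformers may need more width. The lower bound for detection assumes that no triangle is missed, whereas the bound for counting allows errors in both directions. Finally, we prove the matching bound for counting only when $HL\le\sqrt d$.

## A Proofs from Section 4

### A.1 Proof of Lemma 4.3

We will need a biased version of Lindsey's lemma.

**Lemma A.1.** *Let $X,Y\in\{0,1\}^N$ have independent coordinates, with means $a$ and $b$ respectively. For complex functions with $|f|,|g|\le1$,*

$$
\big|\mathbb E[f(X)g(Y)(-1)^{\langle X,Y\rangle}]\big|\le \exp\big(-2Na(1-a)b(1-b)\big).
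$$

*Proof.* Let $W$ be the $2\times2$ matrix with entries $W_{uv}=(-1)^{uv}\sqrt{\Pr[X_1=u]\Pr[Y_1=v]}$. The expectation is the bilinear form of $W^{\otimes N}$ at two vectors of norm at most $1$. Its modulus is therefore at most $\|W\|^N$.

The squared singular values of $W$ have sum $\|W\|_F^2=1$ and product $(\det W)^2=4a(1-a)b(1-b)$. The smaller one is at least this product. Hence $\|W\|^2\le1-4a(1-a)b(1-b)$, and the claim follows. ∎

*Proof of Lemma 4.3.* Let $\Delta$ be the quantity to be bounded, and put

$$
f(x,y)=\chi\big(\langle q(x,M(y)),\kappa(y)\rangle\big)(-1)^{\langle x,y\rangle}.
$$

**Removing $\psi$.** Conditioning on $x$ and $M(y)$ and applying Cauchy–Schwarz gives

$$
\Delta^2\le\mathbb E_x\sum_\mu\Pr[M=\mu]\;\big|\mathbb E_y[f(x,y)\mid M(y)=\mu]\big|^2=\mathbb E_{y,y'}[\rho\,\Phi].
$$

Here $y'$ is an independent copy of $y$, and

$$
\rho(y,y')=\sum_\mu\frac{\mathbf 1[M(y)=M(y')=\mu]}{\Pr[M=\mu]},
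$$

$$
\Phi(y,y')=\mathbb E_x\Big[\chi\big(\langle q(x,M(y)),\kappa(y)-\kappa(y')\rangle\big)(-1)^{\langle x,y\oplus y'\rangle}\Big].
$$

We have $\mathbb E\rho=1$ and $\mathbb E\rho^2\le B$. By log-convexity of norms,

$$
\|\rho\|_{k/(k-1)}\le\|\rho\|_1^{1-2/k}\|\rho\|_2^{2/k}\le B^{1/k}.
$$

Hölder's inequality now gives

$$
\Delta^{2k}\le B\;\mathbb E_{y,y'}|\Phi|^k. \tag{1}
$$

**Adding the queries.** Expand $|\Phi|^k=\Phi^{k/2}\,\overline\Phi^{\,k/2}$ using independent copies $x_1,\dots,x_k$ of $x$. Put $X=x_1\oplus\dots\oplus x_k$, $Y=y\oplus y'$ and $U_\mu=\sum_r(-1)^rq(x_r,\mu)$. Splitting according to the values of $M(y)$ and $U_\mu$ gives

$$
\mathbb E|\Phi|^k=\sum_{\mu,u}\mathbb E\Big[\mathbf 1[U_\mu=u]\cdot\Big(\mathbf 1[M(y)=\mu]\,\chi\big(\langle u,\kappa(y)-\kappa(y')\rangle\big)\Big)\cdot(-1)^{\langle X,Y\rangle}\Big].
$$

There are at most $B^2$ terms. In each term, the first factor depends only on $(x_1,\dots,x_k)$, and the second only on $(y,y')$. Replace these factors by their conditional expectations given $X$ and $Y$, respectively. Each term then has the form in Lemma A.1.

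**Evaluating the bias.** The XOR of $r$ independent bits of mean $\gamma\le1/2$ has a mean $a$ that satisfies

$$
4a(1-a)=1-(1-2\gamma)^{2r}\ge1-e^{-4r\gamma}\ge4r\gamma(1-2r\gamma).
$$

For both $X$ and $Y$ we have $r\gamma=1/16$. So $a(1-a)$ and $b(1-b)$ are at least $7/128$. Since $kt=N/512$, Lemma A.1 bounds each term by $e^{-49N/8192}\le e^{-3kt}$.

By (1), $\Delta^{2k}\le B^3e^{-3kt}$. Taking $2k$-th roots proves the lemma. ∎

### A.2 Proof of Theorem 4.1

**The graphs.** Take a node $i$, a set of $N$ *table nodes* identified with $[N]$, and a set $J$ of $\lceil N/(d-1)\rceil$ further nodes. All other nodes are isolated. Partition the table nodes into blocks of size at most $d-1$, one for each $j\in J$. For $x,y\in\{0,1\}^N$, add the following edges:

- $i\to j$ for every $j\in J$;
- $i\to v$ whenever $x_v=1$;
- $j\to v$ whenever $v$ is in the block of $j$ and $y_v=1$.

Place $i$ last and $J$ immediately before it. Then $T_i=\langle x,y\rangle$, and the graph has degree $d$ whenever $|J|+|x|\le d$. The embeddings entering each layer $\ell\le L$ have the following property:

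> (∗) The embeddings of $J$ depend only on $y$. Apart from $i$ itself, every other token visible to $i$ has an embedding that depends on neither $x$ nor $y$.

For $L=1$, this holds because each embedding depends only on its own row and position. For causal attention, it follows by induction on the layers.

For the undirected variant in Remark 4.2, make all edges symmetric, and put $J$ first and $i$ next. The table nodes are then invisible to $i$ and $J$. The degree bound, property (∗) and the identity $T_i=\langle x,y\rangle$ still hold, and the proof uses nothing else about the graphs.

**The linear term.** Take $N=d-1$, let $x$ be arbitrary, and let $y$ have a single $1$, at position $v$. Then $T_i=x_v$. By (∗), the output at $i$ can be computed from $v$ and the $O(mp)$ bits of $e_i^{(1)}$, which depend only on $x$.

This is a public-coin one-way protocol for the index function on $d-1$ bits, with error at most $1/3$. Every such protocol uses $\Omega(d)$ bits (Kremer et al., 1999). Hence, for an absolute constant $c_1>0$,

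$$
mp\ge c_1d. \tag{2}
$$

**Parameters for the main term.** Fix an integer $C\ge\max\{2^{16},1/c_1\}$. Suppose for contradiction that

$$
mLp\le c_2n\qquad\text{and}\qquad mHL^2p^2\le c_2d^2, \tag{3}
$$

where $c_2>0$ is a sufficiently small absolute constant.

Put $N=CmLp$, so that $N\ge d$ by (2). Let $k$ be the smallest even integer that is at least $16N/d$, and define $\alpha,\beta,t$ as in Lemma 4.3. Then

$$
k\le\frac{18N}d,\qquad |J|\le\frac{3N}d,\qquad \alpha N\le\frac d{256},\qquad t\ge\frac d{9216}.
$$

Note that (3) implies $d\ge c_2^{-1/2}$. For small enough $c_2$, inequalities (2) and (3) give

$$
1+|J|+N\le n,\quad |J|\le \frac d2,\quad m,H,k\le n,\quad t\ge4,\quad 20|J|HLp\le\frac t{20}. \tag{4}
$$

Draw $x$ and $y$ as in Lemma 4.3, and fix the parameters of the transformer. Let $F(x,y)\in[-1,1]$ be any function of $x$ and the output at $i$. We claim that

$$
\big|\mathbb E[F(x,y)(-1)^{\langle x,y\rangle}]\big|\le e^{-1.2t}. \tag{5}
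$$

**Transcripts.** A *transcript* is a pair $(\sigma,\omega)$ of arrays indexed by $(\ell,h,j)\in[L]\times[H]\times J$. It lists candidate values for the scores and the weights with which $i$ attends to $J$.

A score is a multiple of $2^{-4p}$ of absolute value at most $m^32^{4p}\le2^{7p}$. A weight lies in $\mathbb G\cap[0,1]$. Each thus has at most $2^{13p}\le e^{10p}$ possible values. By (4), there are at most $e^{t/20}$ transcripts.

For a fixed transcript, define

$$
M(y)=\Big(\sum_{h}\sum_{j\in J}\omega_{\ell hj}\,V_h^{(\ell)}e_j^{(\ell)}\Big)_{\ell\le L}.
$$

By (∗), this depends only on $y$.

Given $x$ and a value $\mu=(\mu_1,\dots,\mu_L)$ of $M$, we simulate token $i$ without knowing $y$. Start with $\hat e^{(1)}=e_i^{(1)}$. In layer $\ell$, do the following.

1. Use $\hat e^{(\ell)}$ as the embedding of $i$, and compute its scores against the visible tokens outside $J$. This is possible by (∗). Take its scores against $J$ from $\sigma$.
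2. Compute the attention weights, and check that the weights on $J$ agree with $\omega$.
3. Compute the attention output, using $\mu_\ell$ as the contribution of $J$. Add the residual and apply the MLP to obtain $\hat e^{(\ell+1)}$.

Let $q(x,\mu)=(\hat e^{(1)},\dots,\hat e^{(L)})\in\mathbb G^{mL}$. If all checks pass, let $\psi(x,\mu)$ be the value of $F$ computed from $x$ and the simulated output. Otherwise let $\psi(x,\mu)=0$.

Running the simulation with $\mu=M(y)$, put

$$
\hat s_{\ell hj}(x,y)=\big\langle Q_h^{(\ell)}\hat e^{(\ell)},\,K_h^{(\ell)}e_j^{(\ell)}\big\rangle .
$$

The functions $M,q,\psi,\hat s$ all depend on the transcript, and they satisfy

$$
F(x,y)=\sum_{(\sigma,\omega)}\psi(x,M(y))\;\mathbf 1[\hat s(x,y)=\sigma]. \tag{6}
$$

Indeed, the true transcript contributes $F(x,y)$. Conversely, suppose that a transcript passes all checks and satisfies $\hat s=\sigma$. If $\hat e^{(\ell)}$ is the true embedding, then the scores in layer $\ell$ are the true ones. So are the weights, the contribution of $J$, and $\hat e^{(\ell+1)}$. By induction, the transcript is the true one.

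**Applying the correlation bound.** The entries of $2^{4p}(\hat s-\sigma)$ are integers. Therefore

$$
\mathbf 1[\hat s=\sigma]=\int_{[0,1]^{LH|J|}}\chi\big(2^{4p}\langle\theta,\hat s-\sigma\rangle\big)\,d\theta .
$$

For fixed $\theta$, we have $2^{4p}\langle\theta,\hat s\rangle=\langle q(x,M(y)),\kappa(y)\rangle$, where the $\ell$-th block of $\kappa(y)$ is

$$
2^{4p}\sum_{h}\sum_{j\in J}\theta_{\ell hj}\,(Q_h^{(\ell)})^\top K_h^{(\ell)}e_j^{(\ell)} .
$$

The remaining factor $\chi(-2^{4p}\langle\theta,\sigma\rangle)$ is a constant of modulus $1$.

Each coordinate of $M$ is a multiple of $2^{-3p}$ of absolute value at most $H|J|m2^{2p}\le2^{5p}$. Each coordinate of a signed sum of $k$ values of $q$ is a multiple of $2^{-p}$ of absolute value at most $2^{2p}$. So Lemma 4.3 applies with $B=2^{13mLp}$.

Since $N\ge2^{16}mLp$, we have

$$
\frac2k\ln B\le\frac{20mLp}k\le\frac{N}{2048k}=\frac t4 .
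$$

Integrating over $\theta$ and summing (6) over transcripts bounds the left side of (5) by $e^{t/20}e^{t/4}e^{-3t/2}=e^{-1.2t}$. This proves (5). By averaging, (5) also holds when the parameters are random.

**The contradiction.** Let $\mathcal E$ be the event $|x|\le d/2$. On this event the graph has degree $d$. Markov's inequality gives $\Pr[\mathcal E]\ge127/128$. The same bound holds conditionally on $\langle x,y\rangle=0$, because this conditioning only lowers the mean of each $x_v$.

Suppose that the transformer counts triangles. Let $F=\mathbf 1_{\mathcal E}\cdot(-1)^{\text{output}}$, with $F=0$ when the output is not an integer. Then

$$
\mathbb E[F\cdot(-1)^{\langle x,y\rangle}]\ge\tfrac13\cdot\tfrac{127}{128}>e^{-1.2t}.
$$

Suppose instead that it detects triangles. Let $F=\mathbf 1_{\mathcal E}\cdot\mathbf 1[\text{output}=0]$. Then $F$ vanishes unless $\langle x,y\rangle=0$. Since $\alpha\beta\le1/1024$ and $t\ge4$,

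$$
\mathbb E[F\cdot(-1)^{\langle x,y\rangle}]\ge\tfrac23\cdot\tfrac{127}{128}\,(1-\alpha\beta)^N\ge\tfrac12e^{-1.01t}>e^{-1.2t}.
$$

Both cases contradict (5). So one of the inequalities in (3) fails, and together with (2) this proves the theorem. ∎

## B Proofs from Section 5

We assume that $n$ exceeds an absolute constant, and take $p=\lceil20\log_2n\rceil$ and $\lambda=\lceil6\log_2n\rceil$.

### B.1 The sketches

Fix a number of groups $1\le G\le d$, and put $s=\lceil6d/G\rceil+\lambda$ and $R=100s^2$. Choose the following maps independently and uniformly at random:

$$
\gamma:[n]\to[G],\qquad f_1,\dots,f_\lambda:[n]\to[R],\qquad f'_1,\dots,f'_\lambda:[n]\to[2d].
$$

For $S\subseteq[n]$, let $a(S)\in\{0,1\}^{\lambda R}$ be the concatenation of the indicator vectors of $f_1(S),\dots,f_\lambda(S)$. Define $b(S)\in\{0,1\}^{2d\lambda}$ in the same way from the maps $f'_r$. Put

$$
S_i^g=S_i\cap\gamma^{-1}(g),\qquad c_{ij}^g=\langle a(S_i^g),a(S_j^g)\rangle,\qquad \nu_{ij}=\langle b(S_i),b(\{j\})\rangle .
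$$

For every choice of the maps, $\nu_{ij}\le\lambda$, with equality when $j\in S_i$. Also $0\le c_{ij}^g\le\lambda d$, and $c_{ij}^g\ge\lambda$ when $S_i^g$ and $S_j^g$ intersect.

**Lemma B.1.** *For each graph of degree $d$, with probability at least $1-1/n$ the following hold for all $i,j,g$.*

1. *For some $r$, $f'_r(j)\notin f'_r(S_i\setminus\{j\})$. In particular, $\nu_{ij}\le\lambda-1$ when $j\notin S_i$.*
2. *$\big|c_{ij}^g-\lambda|S_i^g\cap S_j^g|\big|<\lambda/2$.*

*Proof.* For a fixed pair $i,j$, item 1 fails with probability at most $2^{-\lambda}$. Since $s\ge6\,\mathbb E|S_i^g|$, the Chernoff bound gives $\Pr[|S_i^g|>s]\le2^{-s}\le2^{-\lambda}$.

Now fix sets $S,S'$ of size at most $s$, and let $D_r=|S\cup S'|-|f_r(S\cup S')|$. Each of $S$ and $S'$ loses at most $D_r$ elements under $f_r$. By inclusion–exclusion, $|f_r(S)\cap f_r(S')|$ differs from $|S\cap S'|$ by at most $D_r$.

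Revealing the hash values one at a time shows that $\sum_rD_r$ is dominated by a binomial variable with $2s\lambda$ trials and success probability $2s/R$. Its mean is $\lambda/25$, so

$$
\Pr\Big[\sum_rD_r\ge\lambda/2\Big]\le(2e/25)^{\lambda/2}\le2^{-\lambda}.
$$

A union bound over at most $3n^3$ events completes the proof. ∎

We call the event in Lemma B.1 the *good event*.

In all the constructions, the embedding of node $i$ stores the list $S_i$, the vectors $b(S_i)$ and $b(\{i\})$, the constant $1$, and a running answer. This takes $O(d\lambda)$ coordinates. Attention writes to scratch coordinates, which the preceding MLP sets to zero. The MLPs keep the dummy embedding at zero, so the dummy always has score $0$ and value $0$. Unused heads have $V_h=0$.

### B.2 Proof of Theorem 5.1

**The term $d^2/(HL^2)$.** Let $G=\min\{HL,d\}$. Assign each group to its own head, using at most $H'=\min\{H,G\}$ heads in each layer. Before a layer, the MLP computes $a(S_i^g)$ for the groups assigned to that layer. The width is

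$$
O(d\lambda+H'\lambda s^2)=O\Big(d\lambda^3+\frac{d^2\lambda}{HL^2}\Big).
$$

The head for group $g$ gives node $j$ the score

$$
4c_{ij}^g-3\lambda+4\lambda d\,(\nu_{ij}-\lambda).
$$

This is a bilinear form in the two embeddings, with coefficients in $\mathbb G$. Every node has value $1$ in one common scratch coordinate. The MLP sets the running answer to $1$ if this coordinate exceeds $1/2$.

If $T_i>0$, then some visible $j\in S_i$ shares an out-neighbor with $i$ in some group $g$. Its score in that head is at least $\lambda$, for every choice of the maps. The dummy then receives weight at most $e^{-\lambda}$ before rounding. So the head contributes at least $1-e^{-\lambda}-n2^{-p}>1/2$. The other heads contribute nonnegative amounts, so the answer is $1$.

If $T_i=0$ and the good event holds, then every visible node has score at most $-\lambda$ in every used head. For neighbors this follows from item 2 of Lemma B.1. For other nodes it follows from item 1 and $c_{ij}^g\le\lambda d$. The scratch coordinate is at most $dn(e^{-\lambda}+2^{-p})<1/2$ in every layer, so the answer is $0$.

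**The term $n/L$.** This is a blockwise version of the construction for $A^2$ in Yehudai et al. (2025). Split $[n]$ into $L$ blocks of size at most $\lceil n/L\rceil$. Layer $\ell$ uses one head, with score $3\lambda(\nu_{ij}-\lambda)$. The value of node $j$ is its row restricted to block $\ell$. The width is $O(d\lambda+n/L)$.

Let $u_\ell$ be the inner product of the attention output with the row of $i$ restricted to block $\ell$. All scores are at most $0$, with equality for neighbors. So every visible neighbor has weight at least $1/(n+1)$ before rounding. Hence $T_i>0$ always implies $u_\ell>1/(2n)$ for some $\ell$.

On the good event, non-neighbors have weight $O(n^{-18})$. Then $(\delta_i+1)u_\ell$ is within $O(n^{-10})$ of the part of $T_i$ whose common neighbor lies in block $\ell$, where $\delta_i$ is the number of visible neighbors of $i$. Thresholding $u_\ell$ at $1/(2n)$ therefore detects triangles. Rounding the numbers $(\delta_i+1)u_\ell$ and adding them counts triangles.

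The theorem follows by using the narrower of the two constructions. ∎

### B.3 Proof of Theorem 5.3

The blockwise construction above already counts, so it remains to obtain the term $d^2/(HL^2)$. Let $G=HL$, and assign groups to heads as before. Give each head its own $2d\lambda$ scratch coordinates. Since $HL\le\sqrt d$, this adds $2Hd\lambda=O(d^2\lambda/(HL^2))$ to the width.

Put $\eta=2^{-\lceil\log_2(\lambda d)\rceil}$. The head for group $g$ gives node $j$ the value $b(\{j\})$ and the score

$$
\eta\,c_{ij}^g+3\lambda(\nu_{ij}-\lambda).
$$

Assume the good event. Neighbors have scores in $[0,1]$, and all other nodes have scores at most $1-3\lambda$. So each visible neighbor and the dummy have weight at least $1/(3n+1)$ before rounding. The remaining nodes have total weight $O(n^{-17})$.

By item 1 of Lemma B.1, each neighbor $j$ has a coordinate of $b(\{j\})$ that it shares with no other neighbor. The MLP knows $S_i$, so it can find this coordinate and read the weight of $j$ to within $O(n^{-17})$. The first $2d$ scratch coordinates sum to the total weight on nodes. This gives the weight of the dummy to the same accuracy.

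The logarithm of the ratio of these two weights is $\eta c_{ij}^g+O(n^{-16})$. Since $\eta\ge1/(2\lambda n)$, this determines the integer $c_{ij}^g$. By item 2, the integer nearest to $c_{ij}^g/\lambda$ is $|S_i^g\cap S_j^g|$. Adding these numbers over all groups and all visible neighbors gives $T_i$. ∎
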